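# A note on the spectral complexity of kernel classifiers with margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel classifiers whose loss is a function $h$ of the slack variable. For every concave $h$, we prove that the Rademacher complexity of the loss over an RKHS ball of radius $A$ is at most a universal constant times $(\frac1m\sum_j h(A\hat\lambda_j^{1/2})^2)^{1/2}$, where the $\hat\lambda_j$ are the eigenvalues of the normalized Gram matrix. The VC bound for the hard margin loss and the trace bound for the SVM loss are the two extreme cases. The resulting uniform convergence rate is optimal for every concave loss and every nondegenerate spectrum. We also find the optimal rate for convex losses, and extend the $V_\gamma$ dimension theorem of Evgeniou and Pontil to all monotone losses.

## 1 Introduction

Evgeniou and Pontil [6] bounded the $V_\gamma$ dimension of the losses $(1-yf(\mathbf x))_+^\sigma$ over a ball of a Reproducing Kernel Hilbert Space (RKHS). They deduced that empirical errors converge uniformly to expected errors, and asked about other monotone functions of the slack. In this note we strengthen their dimension bound and determine the optimal rate of convergence, up to constants independent of $\sigma$. The central result is theorem 2.2.

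The machines in question solve

$$\min_{f\in\mathcal F_A}\ \sum_{i=1}^m h(1-y_if(\mathbf x_i)),\qquad \mathcal F_A=\{f\in\mathcal H:\|f\|_K\le A\}, \tag{1}$$

where:

- The examples $(\mathbf x_i,y_i)\in X\times\{-1,1\}$ are drawn independently from a distribution $P$.
- $\mathcal H$ is a separable RKHS with kernel $K$ and dimension $D\le\infty$, and $R^2=\sup_{\mathbf x}K(\mathbf x,\mathbf x)$ is finite and positive.
- $h:\mathbb R\to[0,\infty)$ is nondecreasing and vanishes on $(-\infty,0]$. The loss is therefore at most $B=h(1+RA)$.

The main examples are:

- the hard margin loss, $h=\theta$, where $\theta$ is the indicator of $(0,\infty)$;
- the soft margin (SVM) loss, $h(t)=t_+$;
- the nonlinear soft margin losses, $h(t)=t_+^\sigma$, where $\sigma=0$ stands for $\theta$.

We call $h$ *concave* if it is concave on $[0,\infty)$; a jump at $0$ is allowed. In that case

$$h(st)\le\max(1,s)\,h(t)\qquad(s,t\ge0). \tag{2}$$

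Some further notation is needed.

- $R^h(f)$ is the expected loss of $f$, $R^h_{emp}(f)$ is its average loss on the sample, and $\Delta_m=\mathbb E\sup_{f\in\mathcal F_A}|R^h(f)-R^h_{emp}(f)|$.
- $\mathrm{Rad}=\frac1m\mathbb E_\epsilon\sup_{f\in\mathcal F_A}\sum_i\epsilon_ih(1-y_if(\mathbf x_i))$, where the $\epsilon_i$ are independent uniform signs.
- $G=(y_iy_jK(\mathbf x_i,\mathbf x_j))_{ij}$, and $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ are the eigenvalues of $G/m$. They do not depend on the labels. The eigenvalues of the integral operator of $K$ under $P$ are $\lambda_1\ge\lambda_2\ge\cdots$.
- $N_K(t)$ is the largest value of $\#\{j:\hat\lambda_j>t\}$ over all finite samples. It is at most $\min(D,R^2/t)$.
- $C$ and $c$ are positive universal constants that may change from line to line. Scalar functions act on vectors coordinatewise.

**Definition 1.1** ([1]) *Points $(\mathbf x_i,y_i)$, $i\le n$, are $\gamma$-shattered at levels $s_1,\dots,s_n$ if for each $I\subseteq\{1,\dots,n\}$ some $f\in\mathcal F_A$ has loss at least $s_i+\gamma$ for $i\in I$ and at most $s_i-\gamma$ for $i\notin I$. The largest such $n$ is the fat-shattering dimension $\mathrm{fat}_\gamma$. Requiring equal levels gives the $V_\gamma$ dimension, written $\dim_\gamma$.*

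We use two groups of known results. The first is symmetrization. (For the first claim below, note that both one-sided suprema are nonnegative, because $f=0$ has constant loss.)

**Theorem 1.1** (see [3, 13]) *We have $\Delta_m\le4\,\mathbb E\,\mathrm{Rad}$. With probability at least $1-\eta$, all $f\in\mathcal F_A$ satisfy*
$$R^h(f)\le R^h_{emp}(f)+2\,\mathrm{Rad}+3B\sqrt{\ln(2/\eta)/(2m)}.$$

For $T\subset\mathbb R^m$, let $\mathrm{Ent}(T,\delta)$ be the logarithm of the least number of cells of *squared* Euclidean diameter at most $\delta$ that partition $T$.

**Theorem 1.2** (see [7, 17]) *Let $d\ge1$ and $N,\delta>0$, and let $E\subseteq\mathbb R^m$ be a subspace of dimension at most $d$.*

*(i) The set $T=\{v\in E:\|v\|^2\le N\}$ satisfies $\mathrm{Ent}(T,\delta)\le Cd\ln(2+N/\delta)$.*

*(ii) So does $T=\{(g_i\psi(v_i))_i:v\in E\}$, for any fixed $g$ with $\|g\|^2\le N$ and any difference $\psi$ of two nondecreasing functions $\mathbb R\to[0,1]$.*

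*(iii) If $\|t\|^2\le N$ on a set $T$, and $\mathrm{Ent}(T,\delta)\le d\ln(2+N/\delta)$ for all $\delta>0$, then $\mathbb E\sup_{t\in T}\langle\epsilon,t\rangle^4\le C(Nd)^2$.*

Part (i) is the volume bound. Part (ii) is the Pollard–Haussler bound for classes of pseudo-dimension at most $d$, with probability weights proportional to $g_i^2$. Part (iii) follows from the tail form of Dudley's inequality.

## 2 Main results

We begin with the dimension. Set
$$\beta=\inf\{v-u:\ 0\le u<v\le1+RA,\ h(v)-h(u)\ge2\gamma\}.$$
If there is no such pair, no point is shattered. Otherwise $\beta>0$ for every continuous $h$.

**Theorem 2.1** *For every kernel and every nondecreasing $h$:*

*(a) $\dim_\gamma\le\mathrm{fat}_\gamma\le\min\big(D,\ 4R^2A^2/\beta^2,\ 2N_K(\beta^2/(8A^2))\big)$. If $\beta=0$, only the bound $D$ is asserted.*

*(b) If $h(v)-h(u)\ge2\gamma$ and the constant function $1-u$ lies in $\mathcal F_{A/2}$, then $\dim_\gamma\ge\lfloor\frac14N_K(4(v-u)^2/A^2)\rfloor$.*

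*(c) If $h$ is convex, then $\dim_\gamma\le B^2/\gamma^2$.*

**Proof**

(a) Take $n$ shattered points and $2^n$ functions that shatter them. At point $i$, let $v_i$ be the least value of $(1-y_if(\mathbf x_i))_+$ among the functions with high loss, and $u_i$ the greatest among those with low loss. Then $v_i>u_i$ and $v_i-u_i\ge\beta$.

The set $\{(1-y_if(\mathbf x_i))_i:f\in\mathcal F_A\}$ is compact and convex, so by separation it contains the box $\prod_i[u_i,v_i]$. Hence $G$ is invertible, $n\le D$, and
$$(\mathbf 1-t)^\top G^{-1}(\mathbf 1-t)\le A^2\quad\text{for all $t$ in the box.} \tag{3}$$
Averaging over the vertices gives $\frac1n\sum_j1/\hat\lambda_j=\operatorname{tr}G^{-1}\le4A^2/\beta^2$. Since $\sum_j\hat\lambda_j\le R^2$, we get $n\le4R^2A^2/\beta^2$. By Markov's inequality, at least $n/2$ eigenvalues exceed $\beta^2/(8A^2)$.

(b) We use restricted invertibility [15, Theorem 2, with $L=I$ and $\epsilon=1/2$]: if $r_1,\dots,r_M\in\mathbb R^N$ satisfy $\sum_i r_ir_i^\top=I$, then some $\lfloor N/4\rfloor$ of them have Gram matrix $\succeq\frac N{4M}I$.

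Let $t=4(v-u)^2/A^2$. Take a sample of size $M$, with all labels $1$, that has $N=N_K(t)$ eigenvalues above $t$. If the columns of $U$ are corresponding orthonormal eigenvectors, then $G\succeq MtUU^\top$. Applying the quoted result to the rows of $U$ gives $n=\lfloor N/4\rfloor$ points whose kernel matrix is $\succeq tnI$. On these points, each vector in $\{0,v-u\}^n$ is interpolated by some $g$ with $\|g\|_K\le A/2$. The functions $1-u-g$ shatter them.

(c) With equal levels the box can be taken to be $[u,v]^n$, where $h(v)-h(u)\ge2\gamma$. Put $a=1-(u+v)/2$, $b=(v-u)/2$ and $Q=a^2\mathbf 1\mathbf 1^\top+b^2I$. Averaging (3) gives $\operatorname{tr}(G^{-1}Q)\le A^2$. By Cauchy–Schwarz,
$$\sqrt n\,|a|+(n-1)b\le\operatorname{tr}Q^{1/2}\le\sqrt{\operatorname{tr}G\,\operatorname{tr}(G^{-1}Q)}\le\sqrt n\,RA.$$
Thus $b\sqrt n\le RA+a+b=1+RA-u$. Convexity gives $B\ge\gamma(1+RA-u)/b\ge\gamma\sqrt n$. $\square$

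For $0<\sigma\le1$ and $2\gamma\le B$ we have $\beta=(2\gamma)^{1/\sigma}$, attained at $u=0$. So (a) and (b) match, up to constant factors in value and in scale, for every kernel with $1\in\mathcal F_{A/2}$.

A dimension describes one scale at a time. The next theorem shows how the scales combine.

**Theorem 2.2** *For every kernel and every sample:*

*(a) If $h$ is concave, then*
$$\mathrm{Rad}\le C\Big(\frac1m\sum_{j=1}^mh\big(A\hat\lambda_j^{1/2}\big)^2\Big)^{1/2}. \tag{4}$$
*In particular, $\mathrm{Rad}\le CA^\sigma(\frac1m\sum_{\hat\lambda_j>0}\hat\lambda_j^\sigma)^{1/2}$ for $h(t)=t_+^\sigma$, with one constant for all $0\le\sigma\le1$.*

*(b) If $h$ is convex, then $\mathrm{Rad}\le eB/\sqrt m$.*

The proof rests on two lemmas. In both, $E$ is a subspace of $\mathbb R^m$ of dimension at most $d$, with $d\ge1$.

**Lemma 2.1** *Let $M(E)=\sup\{|\sum_i\epsilon_ig_i\theta(v_i)|:v,g\in E,\ \|g\|\le1\}$. Then $\mathbb EM(E)^2\le Cd$.*

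**Proof** Partition the vectors $g$ by theorem 1.2(i) at precision $\delta/9$. For a representative of each cell, partition the vectors $v$ by theorem 1.2(ii) at precision $\delta/9$. The vectors $(g_i\theta(v_i))_i$ then have entropy at most $Cd\ln(2+1/\delta)$ at precision $\delta$. Apply theorem 1.2(iii). $\square$

Call $\psi$ *admissible* if it is 1-Lipschitz and is a difference of two nondecreasing functions $\mathbb R\to[0,1]$. The second lemma says that, seen through such a function, a ball of the truncated square loss is no larger than a Euclidean ball. It is essential that the bound does not involve $m$.

**Lemma 2.2** *Let $\psi$ be admissible, $N>0$, and $\mathcal B=\{v\in E:\sum_i\min(1,v_i^2)\le N\}$. Then $\mathrm{Ent}(\psi(\mathcal B),\delta)\le Cd\ln(2+N/\delta)$ for all $\delta>0$.*

**Proof** Let $\nu_1,\dots,\nu_m$ be independent Poisson variables of mean $d/N$. Define
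$$Q(v)=\sum_i\nu_iv_i^2,\qquad \ell_i=\sup\{v_i^2:v\in E,\ Q(v)\le1\}\in[0,\infty].$$
These have two properties.

- If $\nu_i>0$, then $\nu_i\ell_i$ is the $i$-th diagonal entry of the orthogonal projection onto $\{(\sqrt{\nu_j}v_j)_j:v\in E\}$. Hence $\sum_{\nu_i>0}\nu_i\ell_i\le d$.
- We have $1/\ell_i=\inf\{Q(v):v\in E,\ v_i=1\}$. Hence increasing $\nu_i$ by one changes $\ell_i$ to $1/(1+1/\ell_i)\ge\frac12\min(1,\ell_i)$.

Fix $v\in\mathcal B$ and let $O=\{i:|v_i|>1\}$, so $|O|\le N$. With probability at least $e^{-d}$, $\nu$ vanishes on $O$. Condition on this event. Then $\mathbb EQ(v)\le d$, and the Poisson identity $\mathbb E[\nu_iF(\nu_i)]=\frac dN\mathbb EF(\nu_i+1)$ for $i\notin O$ gives
$$\frac d{2N}\,\mathbb E\sum_{i\notin O}\min(1,\ell_i)\le d.$$
So $\mathbb E\sum_i\min(1,\ell_i)\le3N$. By Markov's inequality, with unconditional probability at least $e^{-d}/2$,
$$Q(v)\le4d\quad\text{and}\quad\sum_i\min(1,\ell_i)\le12N. \tag{5}$$

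Let $\mathcal P\subset\mathcal B$ be a finite nonempty set whose images under $\psi$ have pairwise squared distances greater than $\delta$. By averaging, one realization of $\nu$ satisfies (5) for at least $e^{-d}|\mathcal P|/2$ of its elements. Fix this realization and let $J=\{i:\ell_i>1\}$. We partition separately on $J$ and off $J$.

Since $|J|\le12N$, theorem 1.2(ii) partitions the restrictions $\psi(v)|_J$ into at most $(2+N/\delta)^{Cd}$ cells of squared diameter at most $\delta/2$.

Off $J$, the null vectors of $Q$ vanish. Choose a $Q$-orthonormal basis of a complement of the null space in $E$. The matrix with these columns has squared row norms $\ell_i$ for $i\notin J$. So the restriction of $\{v\in E:Q(v)\le4d\}$ to $J^c$ is an ellipsoid with at most $d$ semiaxes $\alpha_j$, and
$$\sum_j\alpha_j^2=4d\sum_{i\notin J}\ell_i\le48dN.$$
Its $r/2$-neighbourhood within its span lies in the ellipsoid with squared semiaxes $2\alpha_j^2+r^2/2$. By volume comparison and the arithmetic–geometric mean inequality, an $r$-separated subset has at most
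$$\prod_j(2+8\alpha_j^2/r^2)^{1/2}\le(2+384N/r^2)^{d/2}$$
points. Taking $r^2=\delta/8$ gives a partition into cells of squared diameter at most $\delta/2$, and $\psi$ does not enlarge them.

Each cell of the common refinement contains at most one of the retained elements of $\mathcal P$. Thus $\ln|\mathcal P|\le Cd\ln(2+N/\delta)$. A maximal $\mathcal P$ gives a partition of $\psi(\mathcal B)$ at precision $4\delta$, and rescaling $\delta$ proves the lemma. $\square$

**Proof of theorem 2.2(a)**

Put $s_j=A\hat\lambda_j^{1/2}$. The vectors $(1-y_if(\mathbf x_i))_i$ with $f\in\mathcal F_A$ are exactly
$$u=u(w)=\mathbf 1+\sqrt m\sum_js_jw_je_j,\qquad\|w\|\le1,$$
where the $e_j$ are orthonormal eigenvectors of $G$. We may assume $s_1>0$.

We may also assume that $h$ is continuous, strictly increasing and unbounded on $[0,\infty)$. Indeed, the concave losses $\min(h(t),nt_+)+t_+/n$ have these properties and converge pointwise to $h$, and (4) passes to the limit.

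Normalize so that $h(s_1)=1$, and let $S=\sum_jh(s_j)^2\ge1$. We must show that $\mathbb E\sup_w\langle\epsilon,h(u)\rangle\le C\sqrt{mS}$.

*Step 1: decomposition into scales.* For $k\ge0$ define $a_k$ by $h(a_k)=2^{-k}$. Then $a_0=s_1$, and $a_{k+1}\le a_k/2$ by (2). Set
$$u^k=\mathbf 1+\sqrt m\sum_{s_j>a_k}s_jw_je_j,\qquad g^k=\frac{u^k-u^{k-1}}{a_{k-1}}\quad(k\ge1).$$
Both vectors lie in $E_k=\operatorname{span}(\mathbf 1,\{e_j:s_j>a_k\})$, which has dimension at most $d_k=1+\#\{j:s_j>a_k\}$. Also $u^0=\mathbf 1$, and $u^k=u$ for large $k$. Exchanging the sums over $j$ and $k$ gives
$$\sum_{k\ge0}4^{-k}d_k\le\tfrac83S,\qquad\sum_{k\ge1}\|g^k\|^2\le m,\qquad\sum_{k\ge0}\frac{\|u-u^k\|^2}{a_k^2}\le\tfrac43m. \tag{6}$$

Let $L_k=2^{-k}/a_k$ and $h_k(t)=\min(h(t),L_kt_+)$. The function $h_k$ is concave and $L_k$-Lipschitz, and it equals $h$ outside $(0,a_k)$. The $L_k$ are nondecreasing, and $0\le h-h_k\le2^{-k}$. Therefore
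$$h(u)=h_0(\mathbf 1)+\sum_{k\ge1}\big[h_{k-1}(u^k)-h_{k-1}(u^{k-1})\big]+\sum_{k\ge1}(h_k-h_{k-1})(u^k). \tag{7}$$
The first term does not depend on $w$ and contributes zero in expectation.

*Step 2: the first sum.* Let $h_{k-1}'$ be the left derivative. Then
$$\langle\epsilon,h_{k-1}(u^k)-h_{k-1}(u^{k-1})\rangle=a_{k-1}\int_0^1\!\!\int_0^{L_{k-1}}\sum_i\epsilon_ig^k_i\,1\big[h'_{k-1}(u_i^{k-1}+\xi a_{k-1}g_i^k)\ge\tau\big]\,d\tau\,d\xi.$$
By concavity, for $\tau>0$ the set $\{h'_{k-1}\ge\tau\}$ is empty, is $(0,\infty)$, or is an interval $(0,b]$. In the last case its indicator is $\theta(t)-\theta(t-b)$. Since $\mathbf 1\in E_k$, the expression above is at most $2^{2-k}\|g^k\|M(E_k)$. By Cauchy–Schwarz, lemma 2.1 and (6), the first sum in (7) contributes at most
$$4\sqrt m\,\Big(\sum_k4^{-k}\,\mathbb EM(E_k)^2\Big)^{1/2}\le C\sqrt{mS}.$$

*Step 3: a budget shared by all scales.* Put
$$v^k=\frac{u^k}{2a_k},\qquad\psi_k(t)=2^{k-1}(h_k-h_{k-1})(2a_kt),\qquad\chi(t)=(1-|t|)_+.$$
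The second sum in (7) is $\sum_k2^{1-k}\psi_k(v^k)$. We have
$$h_k-h_{k-1}=\min(h_k,2^{1-k})-\min(h_{k-1},2^{1-k}),$$
and both terms on the right are nondecreasing and $L_k$-Lipschitz. Hence $\psi_k$ is admissible. So is $\chi$, and both take values in $[0,1]$. Moreover $\psi_k(0)=0$, and
$$|u_i^k|\ge a_{k-1}\ \Longrightarrow\ \psi_k(v_i^k)=\chi(v_i^k)=0. \tag{8}$$

For $k\ge1$ define
$$q_k(w)=\|g^k\|^2+\sum_{i:\,|v_i^{k-1}|<1}\min\big(1,(v_i^k)^2\big).$$
We claim that
$$\|\psi_k(v^k)\|^2\le q_k(w),\qquad\sum_{k\ge1}q_k(w)\le8m. \tag{9}$$

For the first claim, use $\psi_k(t)^2\le\min(1,t^2)$ on the coordinates with $|v_i^{k-1}|<1$. On any other coordinate $|u^{k-1}_i|\ge2a_{k-1}$, so by (8) a nonzero value of $\psi_k(v_i^k)$ forces $|g_i^k|>1$.

For the second claim, $|v^{k-1}_i|<1$ implies $|u_i|<3a_{k-1}$ or $|u_i-u_i^{k-1}|>a_{k-1}$. So the $i$-th term of the sum in $q_k$ is at most
$$\frac{(u_i-u_i^{k-1})^2}{a_{k-1}^2}+\frac{(u_i-u_i^k)^2}{a_k^2}+1\big[|u_i|<3a_{k-1}\big]\min\Big(1,\frac{u_i^2}{a_k^2}\Big).$$
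The last term sums over $k$ to at most $4$. Indeed, it vanishes if $u_i=0$. Otherwise the last three indices with $|u_i|<3a_{k-1}$ contribute at most $3$, and the earlier ones at most $\frac9{16}(1+\frac14+\cdots)<1$. Now (6) gives the claim.

Define the smoothed quantities
$$\bar q_k=\sum_{l=1}^k2^{l-k}q_l,\qquad\bar d_k=\sum_{l=1}^k(k-l+1)d_l.$$
By (6) and (9),
$$\sum_k\bar q_k(w)\le16m,\qquad\sum_k4^{-k}\bar d_k\le CS. \tag{10}$$

*Step 4: entropy at one scale.* Fix $k\ge1$ and $N>0$, and let $W=\{w:\|w\|\le1,\ \bar q_k(w)\le N\}$. We show that
$$\mathrm{Ent}\big(\{\psi_k(v^k):w\in W\},\delta\big)\le C\bar d_k\ln(2+N/\delta). \tag{11}$$

On $W$ we have $q_l\le N_l:=2^{k-l}N$ for $1\le l\le k$. Let $\mathcal E_l(\delta)$ be the logarithm of the least number of cells in a partition of $W$ such that $\chi(v^l)$ and $\psi_l(v^l)$ each have squared diameter at most $\delta$ on every cell. For $l=0$ we impose only the condition on $\chi$, so $\mathcal E_0=0$. We prove the recursion
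$$\mathcal E_l(2^{11}\delta)\le\mathcal E_{l-1}(\delta)+Cd_l\ln(2+N_l/\delta). \tag{12}$$

Take a partition attaining $\mathcal E_{l-1}(\delta)$. Refine it by theorem 1.2(i) so that $g^l$ also has squared diameter at most $\delta$ on each cell. In one of these cells, fix an element $\tilde w$, mark its vectors with a tilde, and set
$$I=\{i:\chi(\tilde v_i^{l-1})>\tfrac18\ \text{ or }\ |\tilde g_i^l|>\tfrac18\}.$$
For $w$ in the cell, call $i$ *exceptional* if $|\chi(v_i^{l-1})-\chi(\tilde v_i^{l-1})|\ge\frac1{16}$ or $|g_i^l-\tilde g_i^l|\ge\frac1{16}$. There are at most $512\delta$ exceptional coordinates. The others behave as follows.

- If $i\notin I$, then $|u_i^{l-1}|>\frac32a_{l-1}$ and $|g_i^l|<\frac14$. So $|u_i^l|>a_{l-1}$, and both $\chi(v_i^l)$ and $\psi_l(v_i^l)$ vanish by (8).
- If $i\in I$, then $|v_i^{l-1}|<1$ or $|g_i^l|>\frac1{16}$.

The second case shows that, throughout the cell,
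$$\sum_{i\in I}\min\big(1,(v_i^l)^2\big)\le256N_l+512\delta.$$
Apply lemma 2.2 to the restriction of $E_l$ to $I$, once with $\chi$ and once with $\psi_l$. This splits the cell into at most $(2+N_l/\delta)^{Cd_l}$ parts, on each of which both restrictions to $I$ have squared diameter at most $\delta$. Outside $I$, the vectors of two elements differ in at most $1024\delta$ coordinates, and by at most $1$ in each. This proves (12).

Use (12) at level $l$ with $2^{-11(k-l+1)}\delta$ in place of $\delta$. The added term is at most $Cd_l(k-l+1)\ln(2+N/\delta)$. Summing over $l$ gives (11).

*Step 5: the second sum.* Let $Z_k(N)=\sup\{|\langle\epsilon,\psi_k(v^k)\rangle|:\bar q_k(w)\le N\}$, with $\sup\emptyset=0$. By (9), (11) and theorem 1.2(iii), $\mathbb EZ_k(N)^4\le C(N\bar d_k)^2$.

For $\tau>0$ put $N_*=\bar d_k/\tau^2$. Splitting according to the dyadic size of $\bar q_k$, and using $(x-y)_+\le x^4/y^3$, we get
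$$\mathbb E\sup_w\big[\langle\epsilon,\psi_k(v^k)\rangle-\tau\bar q_k(w)\big]\le\mathbb EZ_k(N_*)+\sum_{j\ge1}\frac{\mathbb EZ_k(2^jN_*)^4}{(\tau2^{j-1}N_*)^3}\le\frac{C\bar d_k}\tau.$$
Take $\tau=2^k\sqrt{S/m}$, multiply by $2^{1-k}$, and sum over $k$. By (10),
$$\mathbb E\sup_w\sum_k2^{1-k}\langle\epsilon,\psi_k(v^k)\rangle\le C\sqrt{\frac mS}\sum_k4^{-k}\bar d_k+2\sqrt{\frac Sm}\,\sup_w\sum_k\bar q_k(w)\le C\sqrt{mS}.$$
Together with (7) and step 2, this proves (4). $\square$

**Proof of theorem 2.2(b)**

Let $\rho=RA$. For $t\le1+\rho$ we can write $h(t)=\int_{[0,1+\rho)}(t-a)_+\,d\mu(a)$ with $\mu\ge0$, and then $B=\int(1+\rho-a)\,d\mu(a)$. So it suffices to treat $h(t)=(t-a)_+$, for which $B=1+\rho-a$.

The vectors $w=f/A$ and $z_i=-y_iK(\mathbf x_i,\cdot)/R$ lie in the unit ball of $\mathcal H$. On that ball, $\kappa(w,z)=\exp(\rho(\langle w,z\rangle-1)/B)$ is a positive semidefinite kernel with $\kappa(z,z)\le1$. Cauchy–Schwarz in its feature space gives $\mathbb E\sup_w\sum_i\epsilon_i\kappa(w,z_i)\le\sqrt m$. Finally,
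$$h(1-y_if(\mathbf x_i))=B\,(1+\ln\kappa(w,z_i))_+,$$
and $s\mapsto(1+\ln s)_+$ is $e$-Lipschitz. The contraction inequality [13], by which an $L$-Lipschitz function increases a Rademacher average by at most a factor $L$, completes the proof. $\square$

These bounds give the optimal rates of uniform convergence.

**Theorem 2.3**

*(a) Let $h$ be concave and let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be summable. Set*
$$r=\frac1m\sum_{j>m}\lambda_j,\qquad\Psi=\Big(\frac1m\sum_{j=1}^mh\big(A\sqrt{\lambda_j+r}\big)^2\Big)^{1/2}.$$
*Every pair $(K,P)$ with these eigenvalues has $\Delta_m\le C\Psi$. If $A^2\lambda_1\ge2$, some such pair has $\Delta_m\ge c\Psi$.*

*(b) Let $h$ be concave, $RA\ge2$ and $d=\min(D,m)$. The supremum of $\Delta_m$, over all $P$ and all kernels of dimension at most $D$ and radius at most $R$, is within universal factors of*
$$\sqrt{d/m}\ \,h\big(RA/\sqrt d\big).$$

*(c) Let $h$ be convex and $RA>1$. For every kernel, $\sup_P\Delta_m$ is within universal factors of $B/\sqrt m$.*

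**Proof**

*Upper bounds.* For concave $h$ let $\omega(t)=h(A\sqrt t)^2$. By (2), $\omega(st)\le(1+s)\omega(t)$. So every nonnegative random variable $\xi$ satisfies
$$\mathbb E\,\omega(\xi)\le2\,\omega(\mathbb E\xi). \tag{13}$$
At most $d$ of the $\hat\lambda_j$ are nonzero, and their sum is at most $R^2$. Hence $\sum_j\omega(\hat\lambda_j)\le2d\,\omega(R^2/d)$, as needed for (b).

For (a), the nonzero $\hat\lambda_j$ are the nonzero eigenvalues of the empirical covariance operator $\hat T$ on $\mathcal H$. Take the first $m$ eigenvectors of $\mathbb E\hat T$ (all of them if $D<m$). Add at most $m$ orthonormal vectors so that the span contains the range of $\hat T$. In this basis the diagonal of $\hat T$ is a doubly stochastic average of its eigenvalues, so (13) gives $\sum_j\omega(\hat\lambda_j)\le2\sum_j\omega(\hat T_{jj})$.

The first $m$ diagonal entries have means $\lambda_j$, and the sum of the others has mean $mr$. Using (13) again,
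$$\mathbb E\sum_j\omega(\hat\lambda_j)\le4\sum_{j\le m}\omega(\lambda_j)+4m\,\omega(r)\le8m\Psi^2.$$
All three upper bounds now follow from theorems 1.1 and 2.2.

*Lower bounds.* Assume $h\not\equiv0$, and omit the indices with $\lambda_j=0$. Given $p_j>0$ for $j\ge2$ with $\sum_jp_j\le1$, put mass $p_j/2$ on each of the points $\pm j$ and the remaining mass on $0$. Let $\phi_j=1_{\{j\}}-1_{\{-j\}}$ and
$$K(x,x')=\lambda_1+\sum_{j\ge2}\frac{\lambda_j}{p_j}\phi_j(x)\phi_j(x').$$
This kernel has the prescribed eigenvalues. We consider two laws for the labels.

If the labels are fair coins, the constant function $A\sqrt{\lambda_1}$ has loss $0$ or $h(1+A\sqrt{\lambda_1})$ with equal probability. Hence
$$\Delta_m\ge c\,h(A\sqrt{\lambda_1})/\sqrt m. \tag{14}$$

If all labels are $1$, let $W_j=\sum_i\phi_j(x_i)$ and $f_\pm=1\mp\sum_j\operatorname{sgn}(W_j)b_j\phi_j$, where $b_j\ge0$. Both functions lie in $\mathcal F_A$ provided $\sum_{W_j\ne0}p_jb_j^2/\lambda_j\le A^2/2$. Their expected losses are equal, and their empirical losses differ by $\frac1m\sum_jh(b_j)|W_j|$. We have $\mathbb EW_j^2=mp_j$ and $\mathbb EW_j^4\le mp_j+3m^2p_j^2$. So if the proviso holds for every sample, Hölder's inequality gives
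$$\Delta_m\ge\frac1{2m}\sum_{j\ge2}h(b_j)\frac{mp_j}{\sqrt{1+3mp_j}}. \tag{15}$$

For (a), let $H_j=h(A\sqrt{\lambda_j})$ and $H^2=\sum_{j\le m}H_j^2$. Choose
$$p_j=\frac{H_j^2}{3H^2}+\frac1{3m},\quad b_j=\frac{A\sqrt{\lambda_j}}2\quad(2\le j\le m),\qquad p_j=\frac{\lambda_j}{3mr},\quad b_j=\frac{A\sqrt r}2\quad(j>m).$$
The kernel is bounded. At most $m$ of the $W_j$ are nonzero, so the sum in the proviso is at most $A^2/6+A^2/12$.

The terms $j\le m$ in (15) give at least $c(H^2-H_1^2)/(H\sqrt m)$. With (14), one of the two label laws therefore has $\Delta_m\ge cH/\sqrt m$. If $\lambda_m<r$, then $mp_j\le1/3$ for $j>m$, and these terms give at least $c\,h(A\sqrt r)$. Otherwise $h(A\sqrt r)\le H/\sqrt m$. Since $\Psi\le C(H/\sqrt m+h(A\sqrt r))$, part (a) follows.

For (b), take $\lambda_1=R^2/2$. If $d=1$, use (14). Otherwise use (15) with $\lambda_j=R^2/(2d)$, $p_j=1/d$ and $b_j=RA/(2\sqrt d)$ for $2\le j\le d$.

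For (c), put a fair label on a single point with $K(\mathbf x,\mathbf x)$ close to $R^2$, and argue as for (14). $\square$

For the losses $t_+^\sigma$ and $RA\ge2$, the worst-case value of $\Delta_m$ is thus, up to universal factors,
$$\frac{(RA)^\sigma\min(D,m)^{(1-\sigma)/2}}{\sqrt m}\quad(0\le\sigma\le1),\qquad\qquad\frac{(1+RA)^\sigma}{\sqrt m}\quad(\sigma\ge1).$$

To bound the misclassification error $R^{msc}$, apply theorems 1.1 and 2.2 to $\min(t_+,1)$. This loss lies above the misclassification loss and below $t_+^\sigma$ for every $\sigma\le1$. So with probability at least $1-\eta$, for all $f\in\mathcal F_A$ and all $h(t)=t_+^\sigma$ with $0\le\sigma\le1$,
$$R^{msc}(f)\le R^h_{emp}(f)+C\Big(\frac1m\sum_j\min(1,A^2\hat\lambda_j)\Big)^{1/2}+3\sqrt{\frac{\ln(2/\eta)}{2m}}. \tag{16}$$

Finally, concavity cannot be replaced by a modulus of continuity.

**Proposition 2.4** *There is a nondecreasing loss $h$ with $|h(t)-h(t')|\le\sqrt{6|t-t'|}$ that has the following property. For each $m=4^n$, $n\ge1$, some kernel and sample, with $A=\sqrt2$, satisfy*
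$$\mathrm{Rad}\ge c\,(\ln m)^{1/4}\Big(\frac1m\sum_j\hat\lambda_j^{1/2}\Big)^{1/2}.$$

**Proof** On finite sums with digits $b_k\in\{0,1\}$, define $h(\sum_{k\ge1}b_k4^{-k})=\sum_{k\ge1}b_k2^{-k}$. Comparing first differing digits shows that $h$ is nondecreasing and has the stated modulus. The extension $t\mapsto\inf_s[h(s)+\sqrt{6(t-s)_+}]$, with $s$ ranging over these sums, keeps both properties.

Take as sample the leaves of a 4-ary tree of depth $n$, all labelled $1$. For a node $\tau$ of depth $|\tau|\ge1$, let $1_\tau$ be the indicator of the leaves below it. Set $K(x,x')=1+n\sum_\tau4^{-|\tau|}1_\tau(x)1_\tau(x')$.

For any bits $b_\tau$, the function $1-\sum_\tau4^{-|\tau|}b_\tau1_\tau$ has squared norm at most $2$ and loss $\sum_\tau2^{-|\tau|}b_\tau1_\tau$. Optimizing each bit separately gives $\mathrm{Rad}\ge cn/\sqrt m$. On the other hand, $G/m=\Pi_0+n\sum_{k=1}^n16^{-k}\Pi_k$ for nested projections $\Pi_k$ of rank $4^k$. Hence $\sum_j\hat\lambda_j^{1/2}\le Cn^{3/2}$. $\square$

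## 3 Discussion

The starting point of this note is the following result, restated in our notation.

**Theorem 3.1** (Evgeniou and Pontil, 1999) *For $h(t)=t_+^\sigma$, the $V_\gamma$ dimension is $O(\min(D,R^2A^2\gamma^{-2/\sigma}))$ if $\sigma<1$, and $O(\min(D,\sigma^2B^{2-2/\sigma}R^2A^2\gamma^{-2}))$ if $\sigma\ge1$.*

Theorem 2.1 gives the extension to monotone losses proposed in [6]. For $\sigma\ge1$ and $RA\ge1$ it also removes a factor of order $\sigma^2$. Its parts (a) and (b) adapt known ideas: Mendelson [11] related the fat-shattering dimension of an RKHS ball to the eigenvalues of the kernel, and Mendelson and Schechtman [12] developed the geometry of shattering by linear functionals. The main new contribution is inequality (4), together with its optimality.

Two cases of (4) are classical. At $\sigma=1$ it is the trace bound of Bartlett and Mendelson [3], and at $\sigma=0$ it is the VC bound $C\sqrt{\operatorname{rank}(G)/m}$. The truncated sum in (16) appears in Mendelson's estimates [11] for the linear class intersected with an $L_2$ ball. For $0<\sigma<1$ the loss is neither Lipschitz nor binary, and neither classical argument applies directly. For $\sigma>1$, direct contraction gives $\sigma RA(1+RA)^{\sigma-1}/\sqrt m$, which exceeds theorem 2.2(b) by a factor of order $\sigma$ when $RA\ge1$.

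The general tools available for $0<\sigma<1$ either use one scale or add the contributions of all scales. The optimal single-scale bound is due to Alon, Hanneke, Moran and Waknine [2], and Rudelson and Vershynin [14] proved the bound by $\int\sqrt{\mathrm{fat}_\gamma}\,d\gamma$. Spectral estimates of the covering numbers of kernel classes go back to [18].

To compare, let $n(\gamma)=\#\{j:h(A\hat\lambda_j^{1/2})>\gamma\}$. Hölder continuity and the entropy integral bound $\sqrt m\,\mathrm{Rad}$ by a $\sigma$-dependent multiple of $\int\sqrt{n(\gamma)}\,d\gamma$. Inequality (4) replaces this with a universal multiple of
$$\Big(\int_0^\infty2\gamma\,n(\gamma)\,d\gamma\Big)^{1/2}\le\int_0^\infty\sqrt{n(\gamma)}\,d\gamma.$$
For $A=1$ and $\hat\lambda_j=j^{-1/\sigma}$, the two sides have orders $\sqrt{\ln m}$ and $\ln m$. Generic chaining [16] refines the entropy integral. However, proposition 2.4 shows that at $\sigma=1/2$ no argument using only monotonicity and Hölder continuity of the loss can reach (4). Our proof uses concavity in (9), which says that on average a training point is active at only a bounded number of scales.

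Several devices in the proof come from elsewhere. The dyadic splitting of an ellipsoid is standard [16], and the penalized supremum in step 5 follows the idea of offset complexities [10]. In lemma 2.2, sampling so as to miss a small set is the idea behind the counting of near-minimum cuts [8], and the estimate on the $\ell_i$ is a Poisson version of the leverage score argument in [5]. Nets for the truncated square loss were studied in [4].

The results have some limits. The lower bound in theorem 2.3(a) concerns the worst kernel and distribution with a given spectrum, and a particular kernel may behave better. The radius $A$ is fixed in advance, and we have not optimized the constants. Also, (16) does not improve when the empirical error is small. It therefore complements the bound of Larsen and Schalburg [9], which is tight in terms of $RA$ and the empirical hard margin error but does not use the spectrum. We do not know a formula for the optimal spectral rate of a general monotone loss that is neither concave nor convex.
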